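\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Oc}{\mathcal{O}}

\title{A Short Regret Analysis of UCB for\\ Multinomial Logistic Regression Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multinomial logit (MNL) bandit, each action in $\R^d$ draws one of $K+1$ responses from a user, and each response earns a known revenue. Amani and Thrampoulidis (2021) proposed the algorithm MNL-UCB for this problem and bounded its regret by $\tilde\Oc(Kd\sqrt{\kappa T})$, where $1/\kappa$ is the least curvature of the model. We give a short proof of their theorem for the same algorithm, under the same assumptions and with the same explicit constants. The original proof builds a Bernstein-type inequality from truncated Gaussian mixtures and then invokes the theory of generalized self-concordance. We replace these two parts by an ordinary Gaussian integral of the likelihood ratio and by the fact that $e^v-1-v$ lies below its chords. Apart from calculus and linear algebra, the only result we quote is Ville's inequality.
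\end{abstract}

\section{Introduction}
The analysis of upper confidence bound (UCB) algorithms for linear bandits is brief: a Gaussian integral gives a confidence set, Cauchy--Schwarz turns it into an exploration bonus, and a determinant controls the sum of the bonuses \cite{abbasi}. The same plan works for generalized linear bandits \cite{filippi}, at the price of a factor $\kappa$ that can be exponential in the norm of the parameter. For binary logistic rewards, Faury et al.\ \cite{faury} reduced this factor to $\sqrt\kappa$ by measuring errors with the local Hessian of the log-likelihood. Amani and Thrampoulidis \cite{at} obtained the same dependence when the user has several possible responses, as when a shopper can buy an item, save it for later or ignore it.

The local Hessian makes the proof much longer. One has to control the noise in a norm that depends on the parameter, and then compare such norms at different parameters. In this paper we show that both tasks reduce to one scalar inequality. The resulting proof of the main theorem of \cite{at} follows the three steps of the linear case.

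\textbf{Outline.} Section~\ref{sec:problem} sets up the model. Section~\ref{sec:ucb} states the intermediate results, recalls MNL-UCB and arrives at the regret bound, Theorem~\ref{thm:regret}. Section~\ref{sec:discuss} compares the argument with earlier ones. Appendices~\ref{app:conf} and~\ref{app:regret} contain the complete proofs.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\|v\|$ for the Euclidean norm and $\|v\|_M=\sqrt{v^TMv}$. The symbols $\otimes$ and $\preceq$ stand for the Kronecker product and the positive semi-definite order. A vector $u\in\R^{Kd}$ consists of blocks $\bar u_1,\dots,\bar u_K\in\R^d$, and we always set $\bar u_0=0$. Numbered results of \cite{at} refer to its March 2021 version.

\subsection{Problem formulation}\label{sec:problem}
\textbf{Reward Model.} For $x\in\R^d$ and $\theta\in\R^{Kd}$, let
\[
z_i(x,\theta):=\frac{\exp(\bar\theta_i^Tx)}{\sum_{j=0}^K\exp(\bar\theta_j^Tx)}\quad(0\le i\le K),
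\qquad z(x,\theta):=(z_i(x,\theta))_{i\in[K]}.
\]
In round $t$ the agent picks $x_t$ from a set $\Dc\subset\R^d$ and sees an outcome $y_t\in\{0,\dots,K\}$ with $\mathbb P(y_t=i\mid\mathcal F_t)=z_i(x_t,\theta_*)$. Here $\theta_*$ is unknown, and $\mathcal F_t$ is generated by the earlier rounds and $x_t$. Outcome $i\in[K]$ pays a known amount $\rho_i\ge0$, and outcome $0$ pays nothing.

\textbf{Goal.} With $x_*\in\argmax_{x\in\Dc}\rho^Tz(x,\theta_*)$, performance over $T$ rounds is measured by
\[
R_T:=\sum_{t=1}^T\big(\rho^Tz(x_*,\theta_*)-\rho^Tz(x_t,\theta_*)\big).
\]
As usual, maxima over $\Dc$ are taken to be attained and ties are broken measurably.

\subsection{Contributions}
$\bullet$ We reprove Theorem~2 of \cite{at} exactly as stated there, for every regularization parameter $\lambda>0$. The estimator and the bonus are unchanged.

\noindent$\bullet$ We compare the Taylor remainder of the loss with its Hessian, from both sides, without taking a third derivative (Lemma~\ref{lem:curv}). One side gives the confidence set and the other gives the exploration bonus.

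\noindent$\bullet$ The same proof accounts for a constant that the original argument drops (Section~\ref{sec:discuss}), and shows that another choice of radius saves a factor $\sqrt K$ (Remark~\ref{rem:K}).

\subsection{Related works}
\textbf{Logistic Bandits.} The proof in \cite{at} extends that of \cite{faury}, which introduced a self-normalized Bernstein inequality for this purpose. Variational proofs of such inequalities appear in \cite{ziemann,chugg}. Janz \cite{janz} proves a sharper one for all bounded Hilbert-valued martingales, and it implies Theorem~\ref{thm:conf} below. We use none of these results, but we keep the test vector chosen in \cite{faury,at}. The optimism and determinant arguments are those of \cite{abbasi}.

\textbf{Multinomial Logit Bandits.} Better rates are now known for other algorithms. Lee, Yun and Jun \cite{lee-a} obtain $\tilde\Oc(d\sqrt{K\kappa T})$ by combining a regret bound for online logistic regression, Freedman's inequality and self-concordance. Zhang and Sugiyama \cite{zhang} use online mirror descent to get a leading term free of $\kappa$, and Boudart, Gaillard and Rudi \cite{boudart} get one that improves with the non-linearity at the optimal action. These two analyses also rely on self-concordance. We claim no new rate.

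\textbf{Likelihood Ratio Mixtures.} Confidence sequences built from mixed likelihood ratios go back to Robbins \cite{robbins}; see \cite{chowdhury,lee-b,kirschner,clerico} for recent accounts. The first half of our proof of Theorem~\ref{thm:conf} is this known argument. In particular, a Gaussian prior is paired with a global Hessian bound in \cite{kakade}, and the prior is centered at the true parameter in \cite{chowdhury}. The argument bounds a difference of log-likelihoods, whereas MNL-UCB is defined through a normalized gradient. We pass from one to the other by a damped Newton step, a standard device in convex optimization.

\textbf{Self-Concordance.} Inequalities like Lemma~\ref{lem:curv} are usually obtained by bounding a third derivative and integrating \cite{bach,trandinh,sun}. For $K=1$, its upper bound follows from Lemma~8 of \cite{abeille}. Our derivation uses instead the variational formula for $\log\E e^a$ known from the optimized certainty equivalent \cite{bental}. What we add to these works is this derivation and the reduction of the whole analysis of MNL-UCB to it.

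\section{Analysis of Multinomial Logit UCB}\label{sec:ucb}
MNL-UCB keeps an estimate $\theta_t$ and a bonus $\epsilon_t(x)$, and plays a maximizer $x_t$ of $\rho^Tz(x,\theta_t)+\epsilon_t(x)$. Suppose that
\begin{equation}\label{eq:valid}
\Delta(x,\theta_t):=|\rho^Tz(x,\theta_*)-\rho^Tz(x,\theta_t)|\le\epsilon_t(x)\qquad\text{for all }x\in\Dc.
\end{equation}
Then round $t$ costs at most $2\epsilon_t(x_t)$, because
\begin{equation}\label{eq:optimism}
\rho^Tz(x_*,\theta_*)\le\rho^Tz(x_*,\theta_t)+\epsilon_t(x_*)
\le\rho^Tz(x_t,\theta_t)+\epsilon_t(x_t)
\le\rho^Tz(x_t,\theta_*)+2\epsilon_t(x_t).
\end{equation}
The main task is therefore to prove \eqref{eq:valid}.

\subsection{Regularized likelihood}
Fix $\lambda>0$. The regularized loss before round $t$ and its Hessian are
\[
F_t(\theta):=\frac\lambda2\|\theta\|^2-\sum_{s<t}\log z_{y_s}(x_s,\theta),
\qquad
H_t(\theta):=\nabla^2F_t(\theta)=\lambda I_{Kd}+\sum_{s<t}A(x_s,\theta)\otimes x_sx_s^T,
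\]
where $A:=\operatorname{diag}(z)-zz^T$. This is a covariance matrix dominated by $\operatorname{diag}(z)$, so $0\preceq A(x,\theta)\preceq I_K$ for all $x$ and $\theta$. The assumptions are those of \cite{at}.

\begin{assumption}[Boundedness]\label{as:bound}
Every $x\in\Dc$ has $\|x\|\le1$. For known $S$ and $R$, we have $\theta_*\in\Theta:=\{\theta:\|\theta\|\le S\}$ and $\|\rho\|\le R$.
\end{assumption}

\begin{assumption}[Problem-dependent constants]\label{as:kappa}
The positive constants $\kappa$ and $L$ satisfy $\kappa^{-1}I_K\preceq A(x,\theta)\preceq LI_K$ on $\Dc\times\Theta$.
\end{assumption}

\subsection{Confidence set around \texorpdfstring{$\theta_*$}{the true parameter}}
Define the Newton decrement and the Gram matrix by
\[
N_t(\theta):=\|\nabla F_t(\theta)\|_{H_t^{-1}(\theta)},
\qquad V_t:=\kappa\lambda I_d+\sum_{s<t}x_sx_s^T.
\]
The confidence set of \cite{at} is $\{\theta\in\Theta:N_t(\theta)\le\beta_t(\delta)\}$, where
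\[
\beta_t(\delta):=\frac{K^{3/2}d}{\sqrt\lambda}\log\Big(1+\frac t{d\lambda}\Big)
+\frac{\sqrt{\lambda/K}}2+\frac{2K^{3/2}d}{\sqrt\lambda}\log\frac2\delta+\sqrt\lambda S.
\]
That paper writes $g_t(\theta)-g_t(\hat\theta_t)$ for our $\nabla F_t(\theta)$, with $g_t(\theta)=\lambda\theta+\sum_{s<t}z(x_s,\theta)\otimes x_s$ and $\hat\theta_t=\argmin F_t$. The two agree, since $g_t-\nabla F_t$ does not depend on $\theta$ and $\nabla F_t(\hat\theta_t)=0$.

\begin{theorem}[Confidence set]\label{thm:conf}
Under Assumption~\ref{as:bound}, let $\delta\in(0,1)$ and $\Gamma_t:=\frac{Kd}2\log(1+\frac t{d\lambda})+\log\frac1\delta$. With probability at least $1-\delta$,
\[
N_t(\theta_*)\le\frac{\Gamma_t}\eta+\eta+\sqrt\lambda S
\qquad\text{for all }t\ge1\text{ and }0<\eta\le\sqrt{\lambda/2}.
\]
For $\eta=\frac12\sqrt{\lambda/K}$, the right-hand side is at most $\beta_t(\delta)$.
\end{theorem}

The rest of the analysis is deterministic. The next lemma says that any two points of the confidence set make similar predictions.

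\begin{lemma}[Prediction error]\label{lem:pred}
Under Assumptions~\ref{as:bound} and~\ref{as:kappa}, let $\theta,\theta'\in\Theta$ satisfy $N_t(\theta)\le\beta$ and $N_t(\theta')\le\beta$. Then, for every $x\in\Dc$,
\[
|\rho^Tz(x,\theta')-\rho^Tz(x,\theta)|\le2RL\beta\sqrt{\kappa(1+2S)}\,\|x\|_{V_t^{-1}}.
\]
\end{lemma}

\subsection{Proof sketch of Theorem~\ref{thm:conf} and Lemma~\ref{lem:pred}}
Both proofs work with the Taylor remainder
\[
D_t(\theta,u):=F_t(\theta+u)-F_t(\theta)-\nabla F_t(\theta)^Tu\ \ge0.
\]
For a quadratic loss we would have $\|u\|^2_{H_t(\theta)}=2D_t(\theta,u)$. The following substitute is proved in Appendix~\ref{app:curv}.

\begin{lemma}[Remainder and Hessian]\label{lem:curv}
If $\|x_s\|\le1$ for all $s<t$, then for all $\theta,u\in\R^{Kd}$ and $r\ge\sqrt2\|u\|$,
\[
(2-r)\,D_t(\theta,u)\le\|u\|^2_{H_t(\theta)}\le(2+r)\,D_t(\theta,u).
\]
\end{lemma}

If $N_t(\theta_*)$ were large, the left inequality would show that a short Newton step from $\theta_*$ greatly increases the likelihood. This is improbable, because likelihood ratios are martingales, and Theorem~\ref{thm:conf} follows. For Lemma~\ref{lem:pred}, we expand $F_t$ around whichever of the two points has the larger loss. The right inequality then gives $D_t\le(2+4S)\beta^2$, and $\kappa$ enters only once, when $D_t$ is bounded from below.

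\subsection{Error bound on \texorpdfstring{$\Delta(x,\theta_t)$}{the predicted reward}}
The estimate and the bonus of MNL-UCB are
\begin{equation}\label{eq:alg}
\theta_t\in\argmin_{\theta\in\Theta}N_t(\theta),
\qquad\epsilon_t(x):=2RL\beta_t(\delta)\sqrt{\kappa(1+2S)}\,\|x\|_{V_t^{-1}}.
\end{equation}
On the event of Theorem~\ref{thm:conf} we have $N_t(\theta_t)\le N_t(\theta_*)\le\beta_t(\delta)$. Applying Lemma~\ref{lem:pred} to these two points gives the following.

\begin{corollary}[Exploration bonus]\label{cor:bonus}
Under Assumptions~\ref{as:bound} and~\ref{as:kappa}, with probability at least $1-\delta$, inequality \eqref{eq:valid} holds for all $t\ge1$.
\end{corollary}

\begin{algorithm}[ht]
\DontPrintSemicolon
\For{$t=1,\dots,T$}{
Form $\theta_t$ and $\epsilon_t$ by \eqref{eq:alg}.\;
Choose $x_t\in\argmax_{x\in\Dc}\ \rho^Tz(x,\theta_t)+\epsilon_t(x)$ and record the outcome $y_t$.\;
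}
\caption{MNL-UCB \cite{at}}\label{alg:ucb}
\end{algorithm}

\subsection{Regret bound of MNL-UCB}
Summing the bonuses, as we do in Appendix~\ref{app:sum}, gives the main theorem.

\begin{theorem}[Regret of MNL-UCB; Theorem 2 of \cite{at}]\label{thm:regret}
Under Assumptions~\ref{as:bound} and~\ref{as:kappa}, for any $\lambda>0$ and $\delta\in(0,1)$, Algorithm~\ref{alg:ucb} satisfies
\[
R_T\le4RL\beta_T(\delta)\sqrt{2\max\Big(1,\frac1{\lambda\kappa}\Big)\kappa(1+2S)\,dT\log\Big(1+\frac T{\kappa\lambda d}\Big)}
\]
with probability at least $1-\delta$. For fixed $S$ and $\delta$, and $\lambda=Kd\log T$, the bound is $\Oc(RLKd\log(T)\sqrt{\kappa T})$.
\end{theorem}

\begin{remark}\label{rem:K}
The value $\eta=\frac12\sqrt{\lambda/K}$ serves only to match the radius of \cite{at}. Taking $\eta=\sqrt{\lambda/2}$, the same proof allows $\beta_t(\delta)$ to be replaced by $\sqrt{2/\lambda}\,\Gamma_t+\sqrt{\lambda/2}+\sqrt\lambda S$ in both the bonus and the regret bound. For $\lambda=Kd\log T$ and $t\le T$ this radius is $\Oc(\sqrt{Kd\log T})$, so $R_T=\Oc(RLd\log(T)\sqrt{K\kappa T})$. This is the dependence on $K$ that \cite{lee-a} obtains with a different estimator.
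\end{remark}

\section{Discussion on the proof}\label{sec:discuss}
The table lists what replaces each part of the original argument.

\begin{center}
\begin{tabular}{@{}p{0.16\textwidth}p{0.46\textwidth}p{0.29\textwidth}@{}}
\toprule
Step & Proof in \cite{at} & This proof\\
\midrule
Martingale & Moment generating function bound and a supermartingale indexed by a ball (Lemmas 6, 7) & The likelihood ratio\\[3pt]
Mixture & Two truncated Gaussians, with a bound on their normalizers from \cite{faury} (Lemmas 8, 9) & One Gaussian integral\\[3pt]
Curvature & Matrix inequalities from \cite{trandinh,sun} (Lemma 4) & The scalar inequality \eqref{eq:chord}\\[3pt]
Prediction & Averaged Hessians and operator norms of Kronecker products (Lemmas 2, 3, 12, Appendix B.2) & The number $D_t$ and Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\end{center}

Two changes explain the savings. First, \cite{faury,at} bound the log-moment generating function by a quadratic before mixing. That bound holds only on a ball, which forces the truncation. We mix first and need the quadratic bound at a single point. Second, we compare curvatures only along the line through two parameters, so no matrix form of self-concordance is needed.

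The second change also settles a constant. The proof of Lemma~4 in \cite{at} quotes the self-concordance constant $\sqrt6$ for log-sum-exp, but continues as if it were $1$. Carrying it along would give $1+2\sqrt6S$ in place of $1+2S$. Our proof bypasses that lemma and confirms the regret bound as stated.

\section{Conclusion}
The regret bound of MNL-UCB follows from Ville's inequality, a Gaussian integral and the convexity of $e^v-1-v$. The argument relies on the MNL model being correctly specified, so it does not replace Bernstein inequalities for general martingales. We have not examined whether it also shortens the analyses in \cite{zhang,boudart}, whose leading terms do not grow with $\kappa$.

\appendix

\section{Proof of Theorem~\ref{thm:conf}}\label{app:conf}
We use Ville's inequality \cite{ville}: a non-negative martingale with $M_1=1$ satisfies $\mathbb P(\sup_tM_t\ge1/\delta)\le\delta$. We also note that, by the AM--GM inequality for the eigenvalues and $\|x_s\|\le1$,
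\begin{equation}\label{eq:det}
\det\Big(I_d+\frac1c\sum_{s=1}^nx_sx_s^T\Big)\le\Big(1+\frac n{cd}\Big)^d\qquad(c>0).
\end{equation}

\subsection{The necessary lemma}\label{app:curv}
\begin{proof}[Proof of Lemma~\ref{lem:curv}]
The function $\phi(v):=e^v-1-v$ is non-negative and convex, with $\phi(0)=0$. Between $0$ and $v$ it lies below its chord, so $|\phi(v)-v^2/2|=|\int_0^v\phi|\le|v|\phi(v)/2$. Hence
\begin{equation}\label{eq:chord}
(2-r)\,\phi(v)\le v^2\le(2+r)\,\phi(v)\qquad\text{for }|v|\le r.
\end{equation}

It suffices to check the lemma for each summand of $F_t$. The regularizer contributes $\lambda\|u\|^2/2$ to $D_t(\theta,u)$ and twice that to $\|u\|^2_{H_t(\theta)}$, so it satisfies both inequalities.

For round $s$, draw $i\in\{0,\dots,K\}$ with probability $z_i(x_s,\theta)$ and put $a:=\bar u_i^Tx_s$. Any two values of $a$ differ by at most $r$, since $\|\bar u_i\|+\|\bar u_j\|\le\sqrt2\|u\|$ for $i\ne j$. Moving from $\theta$ to $\theta+wu$ changes this summand by $\log\E e^{wa}$ plus a linear function of $w$. Its contributions to $D_t(\theta,u)$ and $\|u\|^2_{H_t(\theta)}$ are therefore
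\[
\log\E e^a-\E a=\min_c\E\,\phi(a-c)
\qquad\text{and}\qquad
\operatorname{Var}(a)=\min_c\E(a-c)^2.
\]
The minimizers are $c=\log\E e^a$ and $c=\E a$. Both lie in $[\min a,\max a]$, and $|a-c|\le r$ for every $c$ in this interval. Now put $v=a-c$ in \eqref{eq:chord}, take expectations and minimize over the interval. (For $r>2$ the left inequality is trivial.)
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:conf}}
Consider the penalized log-likelihood ratio
\begin{equation}\label{eq:f}
f_t(u):=\sum_{s<t}\log\frac{z_{y_s}(x_s,\theta_*+u)}{z_{y_s}(x_s,\theta_*)}-\frac\lambda2\|u\|^2
=\big(\lambda\theta_*-\nabla F_t(\theta_*)\big)^Tu-D_t(\theta_*,u).
\end{equation}
Given $\mathcal F_s$, the $s$-th ratio has mean $\sum_{i=0}^Kz_i(x_s,\theta_*+u)=1$. Thus
\[
M_t:=\Big(\frac\lambda{2\pi}\Big)^{Kd/2}\int_{\R^{Kd}}e^{f_t(u)}\,du
\]
is a non-negative martingale with $M_1=1$. We work on the event that $M_t\le1/\delta$ for all $t$, which has probability at least $1-\delta$.

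Let $U_t:=\lambda I_d+\sum_{s<t}x_sx_s^T$. Since $0\preceq A\preceq I_K$ everywhere, $-\nabla^2f_t(u)=H_t(\theta_*+u)$ lies between $\lambda I_{Kd}$ and $I_K\otimes U_t$. So $f_t$ has a maximizer $\hat u$, and $f_t(u)\ge f_t(\hat u)-\frac12\|u-\hat u\|^2_{I_K\otimes U_t}$. Integrating gives $M_t\ge e^{f_t(\hat u)}\det(U_t/\lambda)^{-K/2}$. By \eqref{eq:det},
\[
f_t(u)\le\Gamma_t\qquad\text{for all }u\in\R^{Kd}.
\]

Write $N:=N_t(\theta_*)$, which we may assume is positive, and take $u:=-(\eta/N)\,H_t^{-1}(\theta_*)\nabla F_t(\theta_*)$. Then $\|u\|_{H_t(\theta_*)}=\eta$, so $\|u\|\le\eta/\sqrt\lambda\le1/\sqrt2$. Lemma~\ref{lem:curv} with $r=1$ gives $D_t(\theta_*,u)\le\eta^2$, and \eqref{eq:f} yields
\[
\Gamma_t\ge f_t(u)\ge-\eta\sqrt\lambda S+\eta N-\eta^2.
\]
Dividing by $\eta$ proves the bound. For $\eta=\frac12\sqrt{\lambda/K}$, it equals $\beta_t(\delta)$ with $2K^{3/2}d\log\frac2\delta$ replaced by the smaller number $2\sqrt K\log\frac1\delta$. \qed

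\section{Proofs of Lemma~\ref{lem:pred} and Theorem~\ref{thm:regret}}\label{app:regret}

\subsection{Proof of Lemma~\ref{lem:pred}}
By symmetry, assume $F_t(\theta')\le F_t(\theta)$. Put $u:=\theta'-\theta$ and $D:=D_t(\theta,u)$. Since $\|u\|\le2S$, Lemma~\ref{lem:curv} applies with $r=4S$, and
\[
D\le-\nabla F_t(\theta)^Tu\le\beta\|u\|_{H_t(\theta)}\le\beta\sqrt{(2+4S)D}.
\]
Hence $D\le(2+4S)\beta^2$. The segment from $\theta$ to $\theta'$ lies in $\Theta$, where $H_t\succeq\kappa^{-1}I_K\otimes V_t$ by Assumption~\ref{as:kappa}. Taylor's theorem now gives
\[
\sum_{i=1}^K\|\bar u_i\|^2_{V_t}\le2\kappa D\le4\kappa(1+2S)\beta^2.
\]
Let $b:=(\bar u_i^Tx)_{i\in[K]}$. The function $w\mapsto\rho^Tz(x,\theta+wu)$ has derivative $\rho^TA(x,\theta+wu)\,b$, whose absolute value is at most $RL\|b\|$ on $[0,1]$. Finally, $\|b\|^2\le\|x\|^2_{V_t^{-1}}\sum_i\|\bar u_i\|^2_{V_t}$ by Cauchy--Schwarz, and the lemma follows. \qed

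\subsection{Completing the proof of Theorem~\ref{thm:regret}}\label{app:sum}
Let $q_t:=\|x_t\|^2_{V_t^{-1}}$ and $m:=\max(1,\frac1{\lambda\kappa})$. Since $q_t\le\frac1{\lambda\kappa}$, we have $q_t\le(1+q_t)\log(1+q_t)\le2m\log(1+q_t)$. Also $\det V_{t+1}=(1+q_t)\det V_t$, so \eqref{eq:det} gives
\[
\sum_{t=1}^Tq_t\le2m\log\frac{\det V_{T+1}}{\det V_1}\le2md\log\Big(1+\frac T{\kappa\lambda d}\Big).
\]
On the event of Corollary~\ref{cor:bonus}, we combine \eqref{eq:optimism}, $\beta_t(\delta)\le\beta_T(\delta)$ and Cauchy--Schwarz to get
\[
R_T\le2\sum_{t=1}^T\epsilon_t(x_t)\le4RL\beta_T(\delta)\sqrt{\kappa(1+2S)\,T\sum_{t=1}^Tq_t}\,.
\]
These two displays give the stated bound.

If $\lambda=Kd\log T$ and $T\ge3$, then $\lambda\ge1$. Also $\kappa\ge1$, because $A\preceq I_K$. Thus $m=1$, both logarithms involving $T$ are at most $\log(1+T)$, and $\beta_T(\delta)=\Oc(K\sqrt{d\log T})$ for fixed $S$ and $\delta$. Therefore $R_T=\Oc(RLKd\log(T)\sqrt{\kappa T})$. \qed

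\end{document}
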